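# Nested RAS–PML for nontrapping Helmholtz problems: discrete convergence in $\mathcal O(k)$ sequential solves of polylogarithmic size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Yu, Gong, Graham and Zhang proved that a nested restricted additive Schwarz iteration with perfectly matched layers (RAS–PML) converges for the Helmholtz equation, assuming discrete stability and contraction on every level. Their inner iteration counts lead to a number of sequential local solves that is superpolynomial in the wavenumber $k$. We remove both assumptions for $Q_1$ elements on uniform Cartesian meshes with $kh$ below a constant, smooth nontrapping wave speeds, and overlap and PML widths proportional to the subdomain size. A fixed number of inner iterations suffices when the branching is bounded. For PML profiles vanishing to finite order, such as the cubic one, we construct hierarchies of depth $\mathcal O(\log\log k)$ that reduce the error by any fixed power of $k$ in $\mathcal O(k)$ sequential solves on subdomains of $(\log k)^{\mathcal O(1)}$ wavelengths. With subdomains of boundedly many wavelengths the count is $k(\log k)^{\mathcal O(1)}$, which is optimal for this method up to the logarithmic factor. The main tool is an approximate maximum principle along discrete rays.

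## 1. Introduction

A Schwarz method without a coarse space carries information across one subdomain per step. If the subdomains are a few wavelengths wide, the natural target for the Helmholtz equation is therefore $\mathcal O(k)$ sequential steps. Such counts have been observed for RAS–PML in large computations [11, 12].

As a theoretical basis, Xie, Yu, Gong, Graham and Zhang [12] introduced a nested method, in which the local problems are again solved by RAS–PML. Their convergence theorem [12, Theorem 3.4] concerns a dyadic hierarchy of depth $L=\log_2k-\mathcal O(1)$. It assumes that the discrete inf–sup constants on level $\ell$ are at least of order $2^\ell/k$. It also assumes that a fixed number of steps with exact child solves is a contraction, uniformly over the hierarchy. The conclusion is that the nested iteration contracts if level $\ell$ performs
$$\mathcal N_\ell=\mathcal N\lceil q_0+q_1\log(1+k/2^\ell)\rceil$$
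inner steps, for suitable constants $\mathcal N,q_0,q_1$.

This leaves two questions. First, the two assumptions are not verified. Second, these counts satisfy $\mathcal N_\ell\ge L-\ell$. One outer step therefore takes at least $(L-1)!=k^{(1+o(1))\log_2\log k}$ sequential terminal solves, far above the target. We address both questions.

### 1.1. Related Work

Galkowski, Gong, Graham, Lafontaine and Spence [6] proved that, for nontrapping problems, the RAS–PML error is $\mathcal O(k^{-\infty})$ after a number of steps determined by the rays. Their result is at the continuous level and for a fixed decomposition. We take from them the idea of following local errors along rays. Source transfer methods are analysed for constant wave speed in [3, 4, 7]. Recursive solution of subdomain problems appears in [4, 13].

Stability of the continuous Cartesian PML problem is studied in [1, 6, 8, 10]. The papers [1, 6] treat the outer boundary by reflection. We use instead a second-difference estimate, obtained by a test similar to that in [8, Lemma 3.3]. Our splitting into a Hermitian part and a damping part parallels [10]. The propagation estimate is a version of the classical commutator argument [5, Appendix E], applied to the rays of the discrete symbol, for which see [2]. Maximum principles for Schwarz methods go back to Schwarz himself; see Lions [9].

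### 1.2. The contributions of the present paper

We study the algorithm of [12] with the discretization used in its experiments: $Q_1$ elements on a uniform Cartesian mesh. The wave speed is smooth and nontrapping, and $kh$ is below a constant. Overlap and PML widths are proportional to the subdomain size, and the terminal subdomains contain sufficiently many wavelengths. Section 2 gives the precise hypotheses.

1. **Convergence without stability or contraction assumptions.** Let $H_\ell$ be the subdomain size on level $\ell$ and $n_\ell=H_\ell/H_{\ell+1}$. We prove that $\mathcal O(n_\ell)$ inner steps suffice, provided $n_\ell$ is at most a small power of $kH_\ell$. A block of $\mathcal O(n_0)$ outer steps then reduces the error by the factor $k^{-1}$. For bounded $n_\ell$ the inner counts are constant.
2. **Nearly optimal sequential cost.** Suitable hierarchies need $\mathcal O(k)$ sequential solves on subdomains of polylogarithmically many wavelengths, or $k(\log k)^{\mathcal O(1)}$ on subdomains of boundedly many wavelengths. In the second case we prove a lower bound of order $k$.

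The main new estimate is Proposition 3.10. It bounds the first $\mathcal O(n)$ powers of the residual propagation operator by a polynomial in the ratio $n$. Multiplying one-step bounds, as in [12], gives a factor exponential in the number of steps.

### 1.3. Paper Organization

Section 2 defines the problem and the one-level method. Section 3 describes the nested method, states the results and proves them. Section 4 records what remains open.

## 2. Problem formulation and the RAS–PML method

### 2.1. The Helmholtz problem

Let $d\in\{2,3\}$. Distances are measured in the maximum norm. We consider $k^{-2}\Delta u+c^{-2}u=-f$ with the Sommerfeld condition. The box $\Omega_{\rm int}=\prod_i(a_i,b_i)$ is surrounded by a PML of fixed width $\kappa_{\rm g}$. This gives a box $\Omega$, whose sides we normalize to be at most $1$.

**Assumption 2.1 (Medium and profile).**

(i) The speed $c\in C^\infty(\mathbb R^d)$ is positive, and $\operatorname{supp}(1-c)\subset\Omega_{\rm int}$. It is nontrapping: for every $R$, the zero-energy trajectories of $|\xi|^2-c(x)^{-2}$ starting in $|x|\le R$ lie in $|x|>R$ for all $|t|\ge t(R)$.

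(ii) The profile $\varsigma:[0,\infty)\to[0,\infty)$ vanishes at $0$, is constant on $[1,\infty)$, and has a Lipschitz square root. For some $\varsigma_0,r_0>0$,
$$\varsigma(s)\ge\varsigma_0s^{r_0},\qquad 0\le s\le1.\tag{2.1}$$

A layer of width $\kappa$ uses the scaling function $g$ with $g'(x)=\varsigma(x/\kappa)$. A cubic $g$ corresponds to $\varsigma(s)=\varsigma_0s^2$ on $[0,1]$.

A *PML problem* $(U,\sigma)$ consists of an open box $U$ and functions $\sigma_i:\mathbb R\to[0,\infty)$, $1\le i\le d$. With $\gamma_i=1+\mathrm i\sigma_i(x_i)$, its sesquilinear form is
$$a_\sigma(u,v)=\int\Big(k^{-2}\sum_i\big(\gamma_i^{-2}\partial_iu\,\partial_i\bar v-\gamma_i'\gamma_i^{-3}\partial_iu\,\bar v\big)-c^{-2}u\bar v\Big)\,dx.\tag{2.2}$$
The global problem has $U=\Omega$ and $\sigma_i(x_i)=\varsigma(\operatorname{dist}(x_i,(a_i,b_i))/\kappa_{\rm g})$.

We use $Q_1$ elements on the mesh $h\mathbb Z^d$, which is assumed to resolve all boxes $U$. Finite element functions are identified with their nodal values. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\ell^2(h\mathbb Z^d)$. Let $V(U)$ be the space of grid functions vanishing outside $U$. Define $\mathcal A$ on the whole lattice, and the system matrix $A$ on $V(U)$, by
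$$\langle\mathcal Av,w\rangle=h^{-d}a_\sigma(v,w),\qquad Av=1_U\mathcal Av.$$
Errors are measured in the norm $\|v\|_{H^1_k}^2=\|v\|_{L^2}^2+k^{-2}\|\nabla v\|_{L^2}^2$.

### 2.2. The RAS–PML method

**Cartesian covering.** Fix $\alpha\in(0,\kappa_{\rm g}]$ and $\Lambda\ge1$. A *covering of scale $H$* of $(U,\sigma)$ consists of open, possibly unbounded, boxes $G_j=\prod_iG_{j,i}$ meeting $U$, a width $\kappa\in[\alpha H,H]$, and weights $\chi_j\in C^2(\mathbb R^d)$, subject to three conditions.

- **(C1)** The boxes $U_j=\{x\in U:\operatorname{dist}(x,G_j)<\kappa\}$ have sides in $[\alpha H,H]$. No point is within distance $\kappa$ of more than $\Lambda$ of the $G_j$.
- **(C2)** The child problem $(U_j,\sigma_j)$ has $\sigma_{j,i}(x_i)=\max\{\sigma_i(x_i),\,\varsigma(\operatorname{dist}(x_i,G_{j,i})/\kappa)\}$.
- **(C3)** The $\chi_j$ are nonnegative and sum to $1$. Moreover $\operatorname{dist}(\operatorname{supp}\chi_j,G_j^c)\ge\alpha H$ and $|\partial^\beta\chi_j|\le(\alpha H)^{-|\beta|}$ for $|\beta|\le2$.

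Thus $G_j$ is the overlapping subdomain, continued to infinity on sides where it reaches $\partial U$, and $U_j$ adds the local PML. The maximum in (C2) is our convention where a new layer meets an inherited one.

**Example 2.2.** Let $h\le H/1000$. Cover each side of $U$ by mesh intervals of length $h\lfloor H/h\rfloor$, equally spaced up to rounding. Use as few as possible, subject to consecutive overlaps of at least $H/4$. A shorter side is not subdivided. Obtain the $G_{j,i}$ by removing $\kappa=h\lceil H/20\rceil$ at interior endpoints and moving the other endpoints to infinity. Use tensor-product weights that vary only on intervals of length $H/40$ centred in the overlaps.

This construction can be repeated from $\Omega$ through any decreasing sequence of such scales, with $\alpha$ and $\Lambda$ depending only on $\Omega$ and $\kappa_{\rm g}$. A ratio $3/2$ between successive scales gives at most two children per direction.

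**RAS–PML iteration.** Let $R_j=1_{U_j}$, and let $A_j$ be the matrix of the $j$th child. The iteration for $Au=f$ is
$$u^{m+1}=u^m+B(f-Au^m),\qquad B=\sum_j\chi_jA_j^{-1}R_j,\tag{2.3}$$
where $\chi_j$ acts by nodal multiplication.

Throughout, constants depend only on $d,\Omega,\kappa_{\rm g},c,\varsigma,\alpha$ and $\Lambda$. We write $X\lesssim Y$ for $X\le CY$ with such a constant, and $X\simeq Y$ for a two-sided bound.

## 3. Nested RAS–PML method and its analysis

### 3.1. Nested RAS–PML method

Choose scales $1=H_0\ge H_1\ge\dots\ge H_L$ and put $n_\ell=H_\ell/H_{\ell+1}$. Level $0$ is the global problem. Each problem on level $\ell<L$ is given a covering of scale $H_{\ell+1}$, and its children belong to level $\ell+1$. By (C1) and a volume count, it has at most $\Lambda(n_\ell/\alpha)^d$ children.

The algorithm is that of [12]. On level $L$ set $\widetilde A^{-1}=A^{-1}$. For a parent on level $\ell<L$ set
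$$\widetilde B=\sum_j\chi_j\widetilde A_j^{-1}R_j .$$
For $1\le\ell<L$, the vector $\widetilde A^{-1}f$ is the result of $\mathcal N_\ell$ steps of (2.3), started from zero, with $\widetilde B$ in place of $B$. On level $0$ we write $A_h$ and $\widetilde B_h$.

Children are solved concurrently. Hence $m$ outer steps take
$$\mathcal W=m\prod_{\ell=1}^{L-1}\mathcal N_\ell$$
sequential terminal solves.

### 3.2. Main results

**Theorem 3.1 (Convergence of the nested iteration).** *Under Assumption 2.1 there are constants $\tau_0\in(0,1]$, $\theta\in(0,\frac12]$, $q\ge1$ and $K_*\ge1000$ with the following property. Suppose that all coverings satisfy* (C1)–(C3), *and that*
$$kh\le\tau_0,\qquad kH_L\ge K_*,\qquad n_\ell\le(kH_\ell)^\theta\ \ (0\le\ell<L),\qquad \mathcal N_\ell\ge qn_\ell\ \ (1\le\ell<L).$$
*Then every problem on level $\ell$ has discrete inf–sup constant $\gtrsim(kH_\ell)^{-1}$ in $H^1_k$. Every parent on level $\ell$ satisfies*
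$$\|(I-\widetilde BA)^m\|_{H^1_k\to H^1_k}\le(kH_\ell)^{-m/(qn_\ell)},\qquad m\ge qn_\ell,\tag{3.1}$$
*and the same bound holds with $B$ in place of $\widetilde B$. In particular,*
$$\|(I-\widetilde B_hA_h)^m\|_{H^1_k\to H^1_k}\le k^{-m/(qn_0)},\qquad m\ge qn_0 .$$
*If $c\equiv1$, one can take $\tau_0=1$.*

There is no lower bound on $kh$. The theorem therefore covers both a fixed number of points per wavelength and meshes refined to control pollution. For bounded $n_\ell$ it proves, for our hierarchies, the two properties assumed in [12].

**Corollary 3.2 (Sequential cost).** *Let Assumption 2.1 hold, and let $kh\le\tau_0$ and $J\ge1$. Use the coverings of Example 2.2 and $\mathcal N_\ell=\lceil qn_\ell\rceil$. There is a constant $\nu$ such that, for every $K\in[K_*,k)$, some hierarchy with $kH_L=K$ and $L\lesssim\log\log k$ reduces the $H^1_k$ error by the factor $k^{-J}$ with*
$$\mathcal W\lesssim J\,\frac kK\,(\log k)^\nu .$$
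*It has at most $(k/K)^d(\log k)^{\mathcal O(1)}$ terminal problems. In particular, for large $k$,*

- *$K=(\log k)^\nu$ gives $\mathcal W\lesssim Jk$;*
- *$K=K_*$ gives $\mathcal W\lesssim Jk(\log k)^\nu$.*

For fixed $kh$, a terminal problem has $\mathcal O(K^d)$ unknowns.

**Proposition 3.3 (Lower bound).** *Let Assumption 2.1 and* (C1)–(C3) *hold, with $kh\le\tau_0$, $kH_L\ge K_*$ and $k$ sufficiently large. For any inner counts, $\|(I-\widetilde B_hA_h)^m\|_{H^1_k\to H^1_k}\le\frac12$ implies $\mathcal W\gtrsim1/H_L$.*

**Remark 3.4 (Other profiles).** The proof of Theorem 3.1 uses (2.1) only for $s\gtrsim n_\ell^{-2}$. If the $n_\ell$ are bounded, it suffices that $\varsigma>0$ on $(0,1]$, with $K_*$ depending on the bound. This includes profiles that vanish to infinite order, since a nonnegative $C^2$ function on $\mathbb R$ has a locally Lipschitz square root.

### 3.3. Proof of convergence of the nested RAS–PML iteration

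The proof has four stages. Section 3.3.1 gives energy and boundary estimates. Section 3.3.2 propagates bounds along discrete rays and deduces stability. Section 3.3.3 bounds the powers of the exact iteration. Section 3.3.4 passes to inexact solves by induction.

#### 3.3.1. Energy and boundary estimates

Fix a level $\ell$ and divide all lengths by $H_\ell$. Put
$$\tau=kh,\qquad \hbar=(kH_\ell)^{-1}.$$
The matrices do not change. In (2.2), $k^{-1}$ becomes $\hbar$. The rescaled mesh size, again written $h$, equals $\tau\hbar$. The rescaled $c$ has uniformly bounded derivatives.

Let $\eta>0$ be a parameter below a small constant, and assume $\hbar\le\eta^2$. We write
$$X\preceq Y\quad\text{if}\quad X\le C\eta^{-C}Y,$$
and $\mathcal O_\eta(Y)$ for a quantity whose norm is $\preceq Y$. Constants in $\lesssim$ do not depend on $\eta$. A *cutoff* is a function $\phi$ with $0\le\phi\le1$ and $|\partial^\beta\phi|\lesssim\eta^{-|\beta|}$ for $|\beta|\le2$.

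Call $(U,\sigma)$ *admissible* if the following hold:

- the sides of $U$ lie in $[\eta,1]$;
- $\sigma_i\le\max\varsigma$ and $\operatorname{Lip}\sqrt{\sigma_i}\le1/\eta$;
- $\sigma_i\ge\min_{[1/2,1]}\varsigma$ within distance $\eta$ of both endpoints of the $i$th side.

Each face of a child either lies in a face of its parent or ends a new layer. A maximum of functions has Lipschitz constant at most the largest of theirs. By induction, problems on level $\ell$ are therefore admissible for a small constant $\eta$. Their children are admissible when $\eta n_\ell$ is small.

For $\mu\in\mathbb Z^d$ let $S^\mu v(x)=v(x+h\mu)$ and $D_\mu=(S^\mu-I)/\tau$. Write $D_i$ when $\mu$ is the $i$th unit vector, and put $Z_i=\sqrt{\sigma_i}\,D_i$. Define
$$\|v\|_1^2=\|v\|^2+\sum_i\|D_iv\|^2,\qquad \omega(v)^2=\sum_i\|Z_iv\|^2,\qquad N(v)=\|v\|_1+\hbar^{-1}\|Av\|.$$
Up to a scalar normalization, $\|\cdot\|_1$ is uniformly equivalent to the $H^1_k$ norm. Let $\|\cdot\|_{-1}$ be its dual norm on $V(U)$.

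The one-dimensional mass matrices $M_i=I-\tau^2D_i^*D_i/6$ satisfy $\frac13\le M_i\le1$. Put $M=\prod_iM_i$ and $M_i'=\prod_{l\ne i}M_l$. Then
$$\mathcal A=\sum_iM_i'\mathcal L_i-M_c,$$
where $\mathcal L_i$ is the one-dimensional matrix of the $i$th summand in (2.2), and $M_c$ is the mass matrix with weight $c^{-2}$. The matrix without PML is the Hermitian operator $P=\sum_iM_i'D_i^*D_i-M_c$.

**Lemma 3.5 (Energy and commutator estimates).** *Let $(U,\sigma)$ be admissible, $v\in V(U)$, and $\varepsilon=\hbar/\eta$.*

*(a) With $W_i=(\sigma_i-2\mathrm i)\gamma_i^{-2}M_i'$,*
$$\mathcal A=P+\sum_iZ_i^*W_iZ_i+\mathcal R,\qquad -\operatorname{Im}\langle W_iw,w\rangle\gtrsim\|w\|^2,\qquad\|\mathcal Rv\|\lesssim\varepsilon\omega(v)+\varepsilon^2\|v\|_1 .$$

*(b) We have $\|v\|_1^2\lesssim|\langle Av,v\rangle|+\|v\|^2$ and $\omega(v)\preceq\hbar^{1/2}N(v)$.*

*(c) There are functions $s_\mu$, with $|s_\mu|\lesssim1$ and $\operatorname{Lip}s_\mu\lesssim1/\eta$, such that every cutoff $\phi$ satisfies*
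$$[\mathcal A,\phi]=\hbar\sum_{|\mu|\le1}s_\mu\,(\mu\cdot\nabla\phi)\,D_\mu+\mathcal O_\eta(\hbar^2).\tag{3.2}$$
*Hence $\|[A,\phi]v\|\preceq\hbar\|v\|_1$ and $N(\phi v)\preceq N(v)$.*

*Proof.* (a) On the cell $[x_i,x_i+h]$ we have $|\sigma_i'|\le2\eta^{-1}(\sqrt{\sigma_i(x_i)}+h/\eta)$. In $\mathcal L_i$, replace the cell average of $\gamma_i^{-2}$ by its value at $x_i$ and drop the first-order term. Since $\|hD_i\|\le2\hbar$, the resulting error $\mathcal R$ has the stated bound. Now use
$$\gamma_i^{-2}-1=\sigma_i(\sigma_i-2\mathrm i)\gamma_i^{-2},\qquad \operatorname{Im}\big((\sigma_i-2\mathrm i)\gamma_i^{-2}\big)=-2(1+\sigma_i^2)^{-2},$$
and the fact that functions of $x_i$ commute with $M_i'$.

(b) Taking imaginary parts in (a) and using Young's inequality gives
$$\omega(v)^2\lesssim|\langle Av,v\rangle|+\varepsilon^2\|v\|_1\|v\|.$$
This proves the second bound. Part (a) also gives
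$$\|v\|_1^2\lesssim|\langle Av,v\rangle|+\|v\|^2+\omega(v)^2+\|\mathcal Rv\|\|v\|,$$
and the first bound follows.

(c) The entry of $\mathcal A$ at $(x,x+h\mu)$ is $\tau^{-2}(s_\mu(x)+\mathcal O(\tau\varepsilon))$. Here $\tau^{-2}s_\mu(x)$ is the stencil with coefficients frozen at $x$, so $s_\mu=s_{-\mu}$. Multiply by
$$\phi(x+h\mu)-\phi(x)=h\mu\cdot\nabla\phi(x)+\mathcal O(h^2/\eta^2).$$
Since $\sum_\mu s_\mu\mu=0$, we may replace $S^\mu$ by $S^\mu-I$ in the leading term. This gives (3.2). ∎

Extending $v\in V(U)$ by zero creates a source $b=\mathcal Av-Av$ on $\partial U$. We show next that it is small. Given a face of $U$, translate and reflect so that it lies in $\{x_i=0\}$ and $U\subset\{x_i>0\}$. Put
$$[w]_s=\tau^{-1/2}\|w\|_{\ell^2(\{x_i=s\})}.$$
Telescoping $|w|^2$ in the direction $x_i$ gives
$$[w]_s^2\le2\|w\|_{\ell^2(\{x_i\ge s\})}\|D_iw\|_{\ell^2(\{x_i\ge s\})}.\tag{3.3}$$

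**Lemma 3.6 (Boundary estimates).** *For admissible $(U,\sigma)$, $v\in V(U)$ and any $w\in\ell^2$,*
$$[v]_s\preceq|s|^{1/2}N(v),\qquad|\langle b,w\rangle|\preceq\hbar^{5/8}N(v)\sum_{\rm faces}[w]_0,\qquad|\langle Pv,w\rangle|\preceq\hbar^{1/2}N(v)\|w\|_1 .$$

*Proof.* Write $N=N(v)$. For $0<s\le\eta$, summing differences from the face gives $[v]_s\lesssim(s/\hbar)^{1/2}\omega(v)$. For $s>\eta$ use (3.3), and for $s\le0$ we have $[v]_s=0$. This proves the first bound.

Let $z=\phi(x_i)v$, where the cutoff $\phi$ equals $1$ for $x_i\le\eta/4$ and $0$ for $x_i\ge\eta/2$. By Lemma 3.5,
$$\|Az\|\preceq\hbar N,\qquad\|D_iz\|\preceq\hbar^{1/2}N.$$
In the next computation all matrices are restricted to $V(U)$, which preserves their tensor structure. Put $\mathsf D=D_i1_U$ and $\Delta_i=\mathsf D^*\mathsf D$. Then $M_i=I-\tau^2\Delta_i/6$ commutes with $\Delta_i$. We estimate the three types of term in $\operatorname{Im}\langle Az,\Delta_iz\rangle$.

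*Normal term.* We have $\|(\mathcal L_i-\gamma_i^{-2}\Delta_i)z\|\lesssim\varepsilon\|D_iz\|$, and $\sigma_i\gtrsim1$ on the support of $\Delta_iz$. Hence
$$-\operatorname{Im}\langle M_i'\mathcal L_iz,\Delta_iz\rangle\ge C^{-1}\|\Delta_iz\|^2-C\varepsilon^2\|D_iz\|^2 .$$

*Tangential terms.* By (2.2), the bound $|\sigma_l'|\le2\sqrt{\sigma_l}/\eta$ and Young's inequality, $\operatorname{Im}\mathcal L_l\le C\varepsilon^2$ as a Hermitian form. For $l\ne i$, the matrix $\Delta_iM_l'$ is positive semidefinite and acts only in the variables other than $x_l$. Therefore
$$\operatorname{Im}\langle M_l'\mathcal L_lz,\Delta_iz\rangle\le C\varepsilon^2\|D_iz\|^2 .$$

*Mass term.* We have $M_c=Mc^{-2}+\mathcal O(\hbar)$. Also $M\Delta_i=\mathsf D^*\widehat M\mathsf D$, where $\widehat M=M_i'(I-\tau^2\mathsf D\mathsf D^*/6)$ is bounded and Hermitian and couples only neighbouring nodes. Both $[\mathsf D,c^{-2}]$ and $[\widehat M,c^{-2}]$ are $\mathcal O(\hbar)$. Thus
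$$|\operatorname{Im}\langle M_cz,\Delta_iz\rangle|\lesssim\hbar\|z\|_1\big(\|D_iz\|+\|\Delta_iz\|\big).$$

Together these give $\|\Delta_iz\|^2\preceq\hbar N\|\Delta_iz\|+\hbar^{3/2}N^2$, so $\|\Delta_iz\|\preceq\hbar^{3/4}N$. Applying (3.3) to $D_iz$ yields
$$\tau^{-1}[v]_h=[D_iz]_0\le\big(2\|D_iz\|\|\Delta_iz\|\big)^{1/2}\preceq\hbar^{5/8}N.\tag{3.4}$$
The entries of $\mathcal A$ are $\mathcal O(\tau^{-2})$, so $|\langle b,w\rangle|\lesssim\sum_{\rm faces}\tau^{-1}[v]_h[w]_0$. This proves the second bound. The third follows from it, (3.3), Lemma 3.5 and the identity
$$Pv=Av+b-\sum_iZ_i^*W_iZ_iv-\mathcal Rv.\tag{3.5}$$
∎

#### 3.3.2. Discrete rays and the inf–sup condition

Let $\langle\xi\rangle=1+\operatorname{dist}(\xi,\frac{2\pi}\tau\mathbb Z^d)$. Let $\mathcal S^s$ be the class of smooth functions $a(x,\xi)$ that are $2\pi/\tau$-periodic in each $\xi_i$ and satisfy $|\partial^\beta a|\le C_\beta\langle\xi\rangle^s$ for all $\beta$. For $a=\sum_\mu a_\mu(x)e^{\mathrm i\tau\mu\cdot\xi}$, the standard semiclassical quantization is
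$$\operatorname{Op}(a)=\sum_\mu a_\mu(x)S^\mu .$$

We use two standard facts [14, §§4.3–4.5]. First, $\operatorname{Op}(a)$ is bounded on $L^2(\mathbb R^d)$ for $a\in\mathcal S^0$. Second, for $a\in\mathcal S^s$ and $a'\in\mathcal S^{s'}$,
$$\operatorname{Op}(a)\operatorname{Op}(a')=\operatorname{Op}\big(aa'-\mathrm i\hbar\,\partial_\xi a\cdot\partial_xa'+\hbar^2a''\big),\qquad a''\in\mathcal S^{s+s'}.\tag{3.6}$$
Each bound is linear in finitely many seminorms of each symbol. The bounds are uniform in $\tau$, because $\langle\xi\rangle\le(1+|\xi-\xi'|)\langle\xi'\rangle$. The norm on $\ell^2(h\mathbb Z^d)$ is at most the norm on $L^2(\mathbb R^d)$, as one sees by testing on functions concentrated near the nodes.

We have $P=\operatorname{Op}(p+\hbar p_1)$, where $p_1$ is bounded in $\mathcal S^0$ and $p\in\mathcal S^2$ is given by
$$p(x,\xi)=\Big(\prod_i\frac{2+\cos\tau\xi_i}3\Big)\Big(\sum_i\lambda(\xi_i)-c(x)^{-2}\Big),\qquad\lambda(t)=\frac{6(1-\cos\tau t)}{\tau^2(2+\cos\tau t)}.$$
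Let $\Sigma=\{p=0,\ |\xi|\le\pi/\tau\}$, and let $\Phi_t$ be the Hamiltonian flow of $p$. A *ray* is a trajectory $(x(t),\xi(t))$ in $\Sigma$. Put $R_0=\pi/(2\min c)$.

**Lemma 3.7 (Rays).** *There are constants $\tau_0\le1$, with $\tau_0(R_0+1)<\pi$, and $C_*$ such that the following hold for $\tau\le\tau_0$. If $c\equiv1$, one can take $\tau_0=1$.*

*(a) On every ray, $|\xi|\le R_0$, $|\dot x_i|\simeq|\xi_i|$, $|\dot x|\simeq1$ and $|\ddot x|\lesssim1$.*

*(b) If $\xi$ is at distance at least $\eta$ from the zeros of $p(x,\cdot)$, then $|p(x,\xi)|\gtrsim\eta\langle\xi\rangle^2$.*

*(c) If $\operatorname{dist}(x(0),\Omega)\le1$ and $0<r\le1$, then $|x(t)-x(0)|\ge4r$ for some $t\in[-C_*r,0]$.*

*Proof.* For $|t|\le\pi/\tau$ we have $4t^2/\pi^2\le\lambda(t)\le3t^2$. Thus $1\lesssim|\xi|\le R_0$ on $\Sigma$, and (b) holds for $R_0+1\le|\xi|\le\pi/\tau$. For $|t|\le R_0+1$,
$$\frac{\lambda'(t)}t=\frac{18\sin\tau t}{\tau t\,(2+\cos\tau t)^2}\simeq1 .$$
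This gives (a). Integrating along radial lines in $\xi$ gives the rest of (b).

It suffices to prove (c) in the original variables, since rescaling divides time and length by the same factor $H_\ell\le1$. For $r$ below a constant, (c) follows from (a) and Taylor's formula. For the remaining $r$, it suffices that every such ray moves a distance $4$ in bounded time. Rays of $|\xi|^2-c^{-2}$ move a distance $5$ in bounded time by nontrapping. As $\tau\to0$, $p$ converges to that symbol in $C^2$ on $|\xi|\le R_0+1$. Continuous dependence of trajectories proves the claim for small $\tau_0$. If $c\equiv1$, the rays are straight and (a) suffices; also $R_0+1<\pi$. ∎

Fix a smooth function $\mathfrak q$ on $\mathbb R^{2d}$, equal to $1$ on the ball of radius $3$ and supported in the ball of radius $4$. For a ray starting at $\rho\in\Sigma$ and $-C_*\le t\le0$, define
$$\mathfrak q_t=\mathfrak q\big((\Phi_{-t}(\cdot)-\rho)/\eta\big),\qquad Q_t=Q_t^\rho=\operatorname{Op}(\mathfrak q_t),$$
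with $\mathfrak q_t$ extended periodically in $\xi$. Each seminorm of $\mathfrak q_t$, in any class $\mathcal S^s$, is $\preceq1$. There is a constant $C_1\ge4$ such that, with
$$\zeta=2C_1\eta,$$
the symbol $\mathfrak q_t$ is supported within $\zeta/2$ of $(x(t),\xi(t))$, modulo periods. In particular, $Q_tv$ is supported within $\zeta/2$ of $x(t)$.

Integration by parts bounds the Fourier coefficients of $\mathfrak q_t$ by $\mathcal O_\eta(\tau^d(1+\tau|\mu|)^{-d-2})$. Hence each of $X=Q_t$, $Q_t^*$, $Q_t^*Q_t$ has the form $\sum_\mu X_\mu(x)S^\mu$ with
$$\sum_\mu(1+\tau|\mu|)\sup|X_\mu|\preceq1.\tag{3.7}$$
From (3.7) and (3.6) we obtain
$$\|[X,\phi]\|\preceq\hbar\operatorname{Lip}\phi,\qquad\|[X,D_i]\|+\|[X,M_i']\|\preceq\hbar.\tag{3.8}$$
Taking $\phi=1$ within $\zeta/2$ of $x(t)$ and $\phi=0$ beyond distance $\zeta/2+\eta$ gives
$$\|Q_tw\|\preceq\hbar\|w\|\quad\text{if }\operatorname{dist}(x(t),\operatorname{supp}w)\ge\zeta/2+\eta.\tag{3.9}$$

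Finally, $Q_tD_\mu=Q_t\widehat D_\mu$, where $\widehat D_\mu$ is obtained by smoothly truncating the symbol of $D_\mu$ to $|\xi|\le R_0+1$. This Fourier multiplier has norm $\lesssim1$. Commuting it with $Q_t$ gives
$$\|Q_tD_\mu w\|\le C\|Q_tw\|+\mathcal O_\eta(\hbar\|w\|),\tag{3.10}$$
with $C$ independent of $\eta$.

**Lemma 3.8 (Estimates along a ray).** *Let $(U,\sigma)$ be admissible and $v\in V(U)$.*

*(a) For $-C_*\le s\le t\le0$,*
$$\|Q_tv\|\le\|Q_sv\|+\hbar^{-1}\int_s^t\|Q_{t'}Av\|\,dt'+\mathcal O_\eta\big(\hbar^{1/16}N(v)\big).$$

*(b) If $|\xi_i(t)|\ge\zeta$, and $\sigma_i\gtrsim\eta^{r_0}$ within $\zeta/2$ of $x_i(t)$, then $\|Q_tv\|\preceq\hbar^{1/2}N(v)$.*

*(c) With $\Sigma_U=\Sigma\cap\{x\in\overline U\}$,*
$$\|v\|_1\preceq\sup_{\rho\in\Sigma_U}\|Q_0^\rho v\|+\hbar^{1/2}N(v).$$

*Proof.* Write $N=N(v)$ and $Q=Q_t$.

(a) Since $\partial_t\mathfrak q_t=-\{p,\mathfrak q_t\}$, formula (3.6) gives $\dot Q=-\frac{\mathrm i}\hbar[P,Q]+\mathcal O_\eta(\hbar)$. As $P$ is Hermitian,
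$$\frac12\frac d{dt}\|Qv\|^2=-\hbar^{-1}\operatorname{Im}\langle Pv,Q^*Qv\rangle+\mathcal O_\eta(\hbar N^2).$$
Insert (3.5). By Lemma 3.5, $\|\mathcal Rv\|\preceq\hbar^{3/2}N$. By (3.7) and the first bound of Lemma 3.6, $[Q^*Qv]_0\preceq\hbar^{1/2}N$ on each face. Hence
$$|\langle b,Q^*Qv\rangle|\preceq\hbar^{9/8}N^2 .$$
By (3.8) and $\|Z_iv\|\preceq\hbar^{1/2}N$,
$$\langle W_iZ_iv,Z_iQ^*Qv\rangle=\langle W_iQZ_iv,QZ_iv\rangle+\mathcal O_\eta(\hbar^{3/2}N^2).$$
The first term on the right has nonpositive imaginary part. Therefore
$$\frac12\frac d{dt}\|Qv\|^2\le\hbar^{-1}\|QAv\|\|Qv\|+\mathcal O_\eta(\hbar^{1/8}N^2).$$
Divide by $(\|Qv\|^2+\hbar^{1/8}N^2)^{1/2}$ and integrate.

(b) The symbol $d_i$ of $D_i$ satisfies $|d_i|\gtrsim\eta$ on $\operatorname{supp}\mathfrak q_t$. So $Q=Q'D_i$, where $Q'=\operatorname{Op}(\mathfrak q_t/d_i)$ also satisfies (3.7) and (3.8). Then
$$\|Qv\|\preceq\|\sqrt{\sigma_i}\,Q'D_iv\|\preceq\|Z_iv\|+\hbar\|v\|_1\preceq\hbar^{1/2}N .$$

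(c) Take a maximal $\eta$-separated subset of $\Sigma_U$. It has $\preceq1$ points $\rho$. Choose symbols $a_\rho$ supported within $3\eta$ of $\rho$, with seminorms $\preceq1$, whose sum is $1$ within $\eta$ of $\Sigma_U$. Let $\vartheta(x)$ equal $1$ on $U$ and be supported within $\eta^2$ of $U$, with derivatives $\preceq1$.

By Lemma 3.7(b) and $|\partial_xp|\lesssim1$, the symbol $a=\vartheta(1-\sum_\rho a_\rho)/p$ lies in $\mathcal S^{-2}$, with seminorms $\preceq1$. Since $\vartheta=\sum_\rho\vartheta a_\rho\mathfrak q_0^\rho+ap$, formula (3.6) gives
$$v=\sum_\rho\operatorname{Op}(\vartheta a_\rho)Q_0^\rho v+\operatorname{Op}(a)Pv+\mathcal O_\eta(\hbar\|v\|).$$
The operators $\operatorname{Op}(a)$ and $\operatorname{Op}(a)D_i^*$ have symbols in $\mathcal S^0$, so $\|\operatorname{Op}(a)^*w\|_1\preceq\|w\|$. Lemma 3.6 now gives $\|\operatorname{Op}(a)Pv\|\preceq\hbar^{1/2}N$. Finally, $\|v\|_1\lesssim\|v\|+\|Av\|$ by Lemma 3.5(b). ∎

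**Lemma 3.9 (Discrete inf–sup condition).** *If $\tau\le\tau_0$ and $kH_\ell$ exceeds a constant, then every matrix on level $\ell$ is invertible, and*
$$\|A^{-1}f\|_1\lesssim kH_\ell\|f\|_{-1}.$$

*Proof.* Take $\eta$ to be a small constant. By Lemma 3.7(c), each ray from $\Sigma_U$ is at distance $\zeta$ from $U$ at some time in $[-C_*,0]$. Apply (3.9) at that time, followed by Lemma 3.8(a) and (c). This gives
$$\|v\|_1\lesssim\hbar^{-1}\|Av\|+\hbar^{1/16}N(v).$$
For small $\hbar$ we obtain $\|v\|_1\lesssim\hbar^{-1}\|Av\|$. Thus $A$ is invertible and $\|(A^*)^{-1}\|=\|A^{-1}\|\lesssim\hbar^{-1}$.

The first estimate of Lemma 3.5(b) also holds for $A^*$, so $\|(A^*)^{-1}f\|_1\lesssim\hbar^{-1}\|f\|$. By duality, $\|A^{-1}f\|\lesssim\hbar^{-1}\|f\|_{-1}$. One more use of Lemma 3.5(b) completes the proof. ∎

#### 3.3.3. Powers of the exact one-level iteration

Fix a parent $(U,\sigma)$ on level $\ell$. Put $n=n_\ell$, and let $T=I-AB$ be the residual propagation operator.

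**Proposition 3.10 (Polynomial bound and decay).** *Let $\tau\le\tau_0$. There are constants $C_0,C_2$ and an integer $1\le m_*\le C_0n$ with the following property. If $\Gamma:=C_2n^{C_2}\le\hbar^{-1/16}$, then*
$$\max_{0\le m\le m_*}\|T^m\|\le\Gamma,\qquad\|T^{m_*}\|\le\Gamma\hbar^{1/16}.$$

The idea is as follows. Along a ray, a new local error is bounded by the old global error at the point where the ray enters the child. The old global error is a convex combination of old local errors. Localizing at scale $n^{-2}$ makes both statements true up to a factor $1+\mathcal O(1/n)$, which is harmless over $\mathcal O(n)$ steps.

*Proof.* Put $\eta=\eta_0n^{-2}$, where $\eta_0$ is a sufficiently small constant. The parent and its children are admissible, the $\chi_j$ are cutoffs, and $\zeta\le\alpha/(8n)$. Every power of $n$ is $\preceq1$. For large $C_2$, the hypothesis ensures that $\hbar\le\eta^2$ and that Lemma 3.9 applies to the parent and its children.

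**Step 1: local errors.** Given $r^0\in V(U)$, define
$$r^m=T^mr^0,\qquad e^m=A^{-1}r^m,\qquad u_j^m=A_j^{-1}R_jr^m,\qquad Y_m=\hbar^{-1}\|r^m\|.$$
By Lemma 3.9, $N(e^m)\lesssim Y_m$. Likewise $N(u_j^m)\lesssim Y_m$, where for $u_j^m$ the quantity $N$ is formed with $A_j$.

Let $\psi_j$ be a cutoff that vanishes within $\eta$ of $G_j^c$ and equals $1$ at distance at least $2\eta$ from it. Set
$$v_j^{m+1}=\psi_j(e^m-u_j^m)\in V(U).$$
The rows of $\mathcal A$ and $\mathcal A_j$ agree where $\psi_j\ne0$, so $\psi_jA(e^m-u_j^m)=0$. Hence $Av_j^{m+1}=[A,\psi_j](e^m-u_j^m)$. This function is supported within $3\eta$ of $G_j^c$, and $N(v_j^{m+1})\preceq Y_m$. Since $\chi_j\psi_j=\chi_j$ and $\chi_jAv_j^m=0$,
$$e^m=\sum_j\chi_jv_j^m,\qquad r^m=\sum_j[A,\chi_j]v_j^m,\qquad m\ge1.\tag{3.11}$$

The integer $m_*$ is fixed in Step 5. Put $\overline Y=\max_{m\le m_*}Y_m$. Below, all iteration indices are at most $m_*$, and $\mathcal E$ denotes any quantity that is $\preceq\hbar^{1/16}\overline Y$.

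**Step 2: the maximum along a ray.** Fix a ray from $\Sigma_U$. Let $t_0\in[-C_*,0)$ be the largest negative time with $\operatorname{dist}(x(t_0),U)=\zeta$. Call $j$ *active at $t$* if $\operatorname{dist}(x(t),\operatorname{supp}\chi_j)\le\zeta$. At most $\Lambda$ indices are active at any time. For $m\ge1$ define the nondecreasing function
$$\mathcal M_m(t)=\sup\{\|Q_sv_j^m\|:\ t_0\le s\le t,\ j\text{ active at }s\},$$
with $\mathcal M_m(t)=0$ for $t<t_0$. We claim that, for $t_0\le t\le0$,
$$\|Q_te^m\|\le(1+C/n)\mathcal M_m(t)+\mathcal E,\qquad\hbar^{-1}\|Q_tr^m\|\le Cn\mathcal M_m(t)+\mathcal E.\tag{3.12}$$

For the first bound, commute $Q_t$ with $\chi_j$ in (3.11). Inactive indices have $\chi_jQ_t=0$. For active ones,
$$\|\chi_jQ_tv_j^m\|\le\big(\chi_j(x(t))+Cn\zeta\big)\mathcal M_m(t).$$
Now use $\sum_j\chi_j=1$ and $n\zeta\lesssim1/n$.

For the second bound, note that $[A,\chi_j]v_j^m$ and $[\mathcal A,\chi_j]v_j^m$ differ only on $\partial U$. The entries of $[\mathcal A,\chi_j]$ are $\mathcal O(\hbar n/\tau)$. By (3.4), the difference therefore has norm $\preceq\hbar^{13/8}\overline Y$. Apply (3.2) and commute $Q_t$ with $s_\mu\,\mu\cdot\nabla\chi_j$. Only active indices remain. The bound follows from (3.10) and $|\nabla\chi_j|\lesssim n$.

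**Step 3: where the ray enters a child.** Let $j$ be active at $t\in[t_0,0]$. Suppose that the ray comes within $\zeta$ of $G_j^c$ during $[t_0,t]$, and let $t_1$ be the last such time. After a reflection, there is a coordinate $i$ and a left endpoint $o$ of $G_{j,i}$ such that
$$x_i(t_1)=o+\zeta,\qquad x_i(t)-x_i(t_1)\ge\frac\alpha{2n}.$$
The inequality follows from (C3). On $[t_1,t]$ the ray is in $G_j$ and within $\zeta$ of $U$, hence within $\zeta$ of $U_j$. Lemma 3.7(a) and (c) give a constant $c_0>0$ with
$$c_0/n\le t-t_1\le C_*/n.\tag{3.13}$$

We claim that there is $t_2\in[t_0,t_1]$ such that:

1. $t_1-t_2\lesssim n^{-2}$;
2. $\operatorname{dist}(x(s),G_j)\le\kappa/2$ for $s\in[t_2,t_1]$;
3. either $t_2=t_0$, or some coordinate $l$ has $\operatorname{dist}(x_l(t_2),G_{j,l})\ge\zeta$ and $|\xi_l(t_2)|\ge\zeta$.

Put $c_1=\alpha/(4C_*)$. By (3.13), $\dot x_i\ge2c_1$ somewhere in $[t_1,t]$. Since $|\ddot x|\lesssim1$, there is a constant $n_*$, independent of $\eta_0$, such that $\dot x_i\ge c_1$ on $[t_1-1/n,t]$ whenever $n\ge n_*$. In that case take $t_2=\max\{t_0,\,t_1-2\zeta/c_1\}$. For small $\eta_0$, all three properties hold with $l=i$.

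If $n<n_*$, property 1 is automatic. Take $t_2=t_0$ if this satisfies property 2. Otherwise follow the ray backwards from $t_1$ until some coordinate $x_l$ first reaches distance $\kappa/2$ from $G_{j,l}$. By the mean value theorem, at some intermediate time $t_2$ this distance is at least $\kappa/4$ and $|\dot x_l|\ge\kappa/(4C_*)$. Since $\kappa\ge\alpha/n$, property 3 holds for small $\eta_0$. This proves the claim.

By property 3, together with (3.9) or with Lemma 3.8(b) and (2.1), we have $\|Q_{t_2}u_j^m\|\le\mathcal E$. The function $r^m-R_jr^m$ is supported at distance at least $\kappa$ from $G_j$. By property 2 and (3.9),
$$\hbar^{-1}\|Q_s(r^m-R_jr^m)\|\le\mathcal E,\qquad s\in[t_2,t_1].$$
Apply Lemma 3.8(a) to the child problem on $[t_2,t_1]$. By (3.12) and property 1, for $m\ge1$,
$$\|Q_{t_1}u_j^m\|\le(C/n)\mathcal M_m(t_1)+\mathcal E.\tag{3.14}$$

**Step 4: the approximate maximum principle.** Let $j$ be active at $t$, and let $m\ge1$. Whenever $\operatorname{dist}(x(s),G_j^c)\ge\zeta$, Step 1 and (3.9) give $\hbar^{-1}\|Q_sAv_j^{m+1}\|\le\mathcal E$, because $\zeta-3\eta\ge\zeta/2+\eta$.

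If this condition holds on all of $[t_0,t]$, then (3.9) at $t_0$ and Lemma 3.8(a) give $\|Q_tv_j^{m+1}\|\le\mathcal E$. Otherwise we propagate from the time $t_1$ of Step 3. Using (3.8) for $\psi_j$, and then (3.12) and (3.14),
$$\|Q_tv_j^{m+1}\|\le\|Q_{t_1}e^m\|+\|Q_{t_1}u_j^m\|+\mathcal E\le(1+C/n)\mathcal M_m(t_1)+\mathcal E.$$
By (3.13) and monotonicity,
$$\mathcal M_{m+1}(t)\le(1+C/n)\,\mathcal M_m(t-c_0/n)+\mathcal E.\tag{3.15}$$

**Step 5: return to norms.** Take $m_*=\lceil C_*n/c_0\rceil+2$. Then $(1+C/n)^{m_*}\lesssim1$ and $-(m_*-1)c_0/n<t_0$. Also $\mathcal M_1\preceq Y_0$. Iterating (3.15) gives, uniformly over the rays,
$$\mathcal M_m(0)\preceq Y_0+\mathcal E\quad(1\le m\le m_*),\qquad\mathcal M_{m_*}(0)\le\mathcal E.$$

Let $\vartheta_j$ be a cutoff equal to $1$ within $\eta$ of $\operatorname{supp}\chi_j$ and supported within $2\eta$ of it. By (3.11) and Lemma 3.5(c),
$$Y_m\preceq\max_j\|\vartheta_jv_j^m\|_1 .$$
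If $j$ is not active at $0$, then $\vartheta_jQ_0=0$. Hence $\|Q_0\vartheta_jv_j^m\|\le\mathcal M_m(0)+\mathcal E$ for every $j$ and every ray. Lemma 3.8(c), applied to $\vartheta_jv_j^m$, now yields
$$\overline Y\preceq Y_0+\hbar^{1/16}\overline Y,\qquad Y_{m_*}\preceq\hbar^{1/16}\overline Y.$$
The hidden factors are at most $Cn^C$. For large $C_2$, the hypothesis lets us absorb the last term of the first inequality. Both assertions follow. ∎

#### 3.3.4. Perturbation estimates and proof of Theorem 3.1

The inf–sup bound is Lemma 3.9. For a parent on level $\ell$, write $K=kH_\ell$, $n=n_\ell$ and $\widetilde T=I-A\widetilde B$. Let $\|\cdot\|_*$ be the operator norm from $\|\cdot\|_{-1}$ to $\|\cdot\|$. It dominates the $\ell^2$ operator norm. Put $q=100C_0$. We prove by downward induction on $\ell$ that
$$\|\widetilde T^m\|_*\le K^{-3m/(qn)},\qquad m\ge qn.\tag{3.16}$$

Let $X_j=[A,\chi_j]A_j^{-1}$ and $F_j=I-A_j\widetilde A_j^{-1}$. Since $\chi_jA=\chi_jA_j$ on $V(U_j)$, we have $A\chi_jA_j^{-1}=\chi_j+X_j$. Therefore
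$$T=-\sum_jX_jR_j,\qquad\widetilde T-T=\sum_j(\chi_j+X_j)F_jR_j.$$
Lemmas 3.5(c) and 3.9 give $\|X_j\|_*\preceq1$. Restriction does not increase the dual norm. After enlarging $C_2$, we may thus assume that $\Gamma\ge\max\{2,m_*\}$ and
$$\|T\|_*\le\Gamma,\qquad\|\widetilde T-T\|_*\le\Gamma\max_j\|F_j\|_* .$$
Choose $\theta\le\frac12$ and $K_*$ so that $\Gamma^6\le K^{1/32}$ whenever $n\le K^\theta$ and $K\ge K_*$. Then Proposition 3.10 applies.

If the children are terminal, then $F_j=0$. Otherwise $F_j=(I-A_j\widetilde B_j)^{\mathcal N_{\ell+1}}$, and the induction hypothesis gives $\|F_j\|_*\le(K/n)^{-1}\le K^{-1/2}$. In both cases
$$\|\widetilde T-T\|_*\le\Gamma K^{-1/2}.$$

We use the identity
$$\widetilde T^m-T^m=\sum_{i=0}^{m-1}T^{m-1-i}(\widetilde T-T)\widetilde T^i .$$
With $\widetilde\Gamma=\max_{m\le m_*}\|\widetilde T^m\|$, it gives $\widetilde\Gamma\le\Gamma+\Gamma^3K^{-1/2}\widetilde\Gamma$. Hence $\widetilde\Gamma\le2\Gamma\le K^{1/32}$. The same identity then gives
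$$\|\widetilde T^{m_*}\|\le\Gamma K^{-1/16}+2\Gamma^4K^{-1/2}\le K^{-1/32}.$$
Also $\|\widetilde T\|_*\le2\Gamma\le K^{1/32}$.

Let $y=m/(qn)\ge1$. Then $\lfloor(m-1)/m_*\rfloor\ge m/m_*-1\ge100y-1$, so
$$\|\widetilde T^m\|_*\le\|\widetilde T^{m-1}\|\,\|\widetilde T\|_*\le K^{(3-100y)/32}\le K^{-3y}.$$
This proves (3.16) and closes the induction.

Finally, $(I-\widetilde BA)^m=A^{-1}\widetilde T^mA$ and $\|Av\|_{-1}\lesssim\|v\|_1$. By Lemma 3.9, the $H^1_k$ norm of this operator is at most $CK^{1-3y}$. This is at most $K^{-y}$ once $K_*\ge C$, which proves (3.1). Taking $F_j=0$ gives the bound for $B$. ∎

### 3.4. Proof of the cost bounds

*Proof of Corollary 3.2.* Define $kH_{\ell+1}=\max\{(kH_\ell)^{1-\theta},K\}$, and stop at the first $L$ with $kH_L=K$. The hypotheses of Theorem 3.1 hold. Since $k^{(1-\theta)^{L-1}}>K>e$,
$$L\le1+\frac{\log\log k}{|\log(1-\theta)|}.$$
The error is reduced by $k^{-J}$ after $m=\lceil Jqn_0\rceil$ outer steps. As $\prod_\ell n_\ell=k/K$,
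$$\mathcal W\le J(q+1)^L\frac kK\le(q+1)\,J\,\frac kK\,(\log k)^\nu,\qquad\nu=\frac{\log(q+1)}{|\log(1-\theta)|}.$$
The number of terminal problems is at most $(\Lambda\alpha^{-d})^L(k/K)^d$. ∎

*Proof of Proposition 3.3.* We work in the original variables. A terminal solve enlarges the support of a grid function by at most $H_L$. A residual evaluation enlarges it by at most $h\le H_L$. By induction over the levels, the total correction after $m$ outer steps is supported within $2\mathcal WH_L$ of the initial residual.

Fix cubes $\mathsf C_1\Subset\mathsf C_2\Subset\mathsf C_3\Subset\Omega_{\rm int}\setminus\operatorname{supp}(1-c)$ with $|\mathsf C_1|\ge|\mathsf C_3|/2$. Choose $\phi\in C_c^\infty(\mathsf C_3;[0,1])$ equal to $1$ near $\overline{\mathsf C_2}$, and $\xi$ with $\sum_i\lambda(\xi_i)=1$. Let the initial error $e^0$ have nodal values $\phi(x)e^{\mathrm ik\xi\cdot x}$. Its residual vanishes on $\mathsf C_2$.

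If $4\mathcal WH_L<\operatorname{dist}(\mathsf C_1,\mathsf C_2^c)$, the error is therefore unchanged on $\mathsf C_1$. The discrete plane wave has the same $H^1_k$ norm on every cell, so
$$\|e^m\|_{H^1_k}^2\ge\big(\tfrac12-\mathcal O(k^{-1})\big)\|e^0\|_{H^1_k}^2 .$$
For large $k$ this contradicts a reduction by the factor $\frac12$. Hence $\mathcal W\gtrsim1/H_L$. ∎

## 4. Conclusion

For $Q_1$ elements on uniform Cartesian meshes, smooth nontrapping media and the coverings of Section 2, the nested RAS–PML iteration converges without assumed stability or contraction. Inner counts proportional to the ratio of successive scales suffice. The guaranteed number of sequential local solves falls from superpolynomial in $k$ to within a polylogarithmic factor of the lower bound $1/H_L$.

The exponents $\theta$ and $\nu$ have not been optimized, and the proof does not give practical values for them. Higher-order elements, which the conditional theorem of [12] allows, are not covered. We also do not prove convergence of the one-level iteration with widths of order $k^{-1}\log k$ that is tested in [11, 12].
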